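\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Fm}{{\bf F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\RLC}{R^{\rm LC}}
\newcommand{\Rlb}{R^{\rm lb}}

\begin{document}
\sloppy

\title{Caching with Multiple Requests:\\ A Short Proof of Order-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $m$ independent files of equal size multicasts over a noiseless link to $n$ users. Each user has a cache of $M\le m$ files and requests $L\le m$ files. The main theorem of Ji, Tulino, Llorca and Caire states that, for worst-case demands, the rate of their index coding scheme is at most $18$ times their cut-set lower bound. We give a short, self-contained proof of this theorem, for the same rate and the same lower bound, with $10$ in place of $18$. A single choice of cut serves all $n$, $m$, $L$ and $M$, so the cache size is not divided into regimes. A few more lines show that the rate is at most $4$ times the optimal rate. This recovers a result that Ghasemi and Ramamoorthy obtained through a combinatorial theory of labeled trees.
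\end{abstract}

\section{Introduction}

When many users draw on one library of content, storage close to the users can replace bandwidth on the link that they share. The least bandwidth needed for a given amount of storage is not known in general. Caching schemes are therefore justified by \emph{order-optimality} results, which place their rate within a constant factor of a lower bound. The two bounds are often easy to derive, and much of the labor lies in comparing them.

In \cite{mn}, Maddah-Ali and Niesen studied a server with $m$ files and $n$ users, each caching $M$ files and requesting one. They showed that their coded multicast scheme is within a factor $12$ of a cut-set bound. The proof divides the values of $M$ into three ranges and tunes the cut separately in each. For single requests, the gap to the optimal rate has since been reduced to $2.00884$, using a better scheme and a stronger converse \cite{yma}.

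In \cite{jtlc}, Ji \emph{et al.} allowed $L$ requests per user. They combined the caches of \cite{mn} with the local coloring index codes of \cite{sdl} to obtain a rate $\RLC$, and they gave a cut-set bound $\Rlb$ on the optimal rate $R^*$. Their main theorem is $\RLC/\Rlb\le 18$. Its proof is deferred there to a separate manuscript.

Two later works prove order-optimality in this model. In \cite{st}, Sengupta and Tandon obtained the factor $11$. They strengthen the converse through Han's inequality on sets of caches, and then analyze three regimes of $M$ with numerically chosen constants. In \cite{gr}, Ghasemi and Ramamoorthy obtained the factor $4$, the smallest we know for general $L$. They generate converse bounds by labeling directed trees, and estimate the number of files needed to saturate such a tree. Both works compare the rate with their own converse, rather than with $\Rlb$. More recently, Lu \emph{et al.} \cite{lu} extended the converse of \cite{yma} to multiple requests and proved a factor $6$ for a scheme that keeps the demands private.

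In this work, we show that neither a stronger type of converse nor a division into regimes is needed. For worst-case demands, and for all $n\ge1$, $1\le L\le m$ and $0\le M\le m$, we prove
\[
\Rlb\le R^*\le \RLC\le \min\{10\,\Rlb,\;4\,R^*\}.
\]
Both comparisons use the single number $a=\min\{n,m/L,m/M\}$, for which $\RLC\le La(1-M/m)$. For the first, we divide $a$ by $3$ with remainder. The bound $\Rlb$ is a maximum of two terms, one of which controls the quotient and the other the remainder. This proves the theorem of \cite{jtlc}. For the second, we take a cut of about $a/2$ users and complete a square.

Our contribution lies in these two comparisons, Theorems \ref{thm:gap} and \ref{thm:four}. Theorems \ref{thm:ach}--\ref{thm:conv} are known in substance, and we prove them to keep the paper self-contained. Cuts of size proportional to the achievable rate already appear, range by range, in \cite{mn}. Comparing both bounds with one common scale is also the approach of \cite{fang} in a model with privacy constraints. The converse closest to Theorem \ref{thm:conv} is that of Wang, Lim and Gastpar \cite{wlg}, who used it with independent random requests to obtain a factor $4.7$ for $L=1$.

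\section{Network Model and Problem Formulation}

We use the model of \cite{jtlc}. Throughout, $n$, $m$ and $L$ are positive integers with $L\le m$, and $M\in[0,m]$ is real. The files $W_1,\ldots,W_m$ are independent and uniform on $\FF_2^B$. User $u\in\{1,\ldots,n\}$ asks for the files with indices $f_{u,1},\ldots,f_{u,L}$, and these indices form the request matrix $\Fm$.

\begin{defn}
{\bf (Caching Phase)} Before $\Fm$ is known, each user $u$ stores a function $Z_u$ of the files, of at most $MB$ bits.
\hfill $\lozenge$
\end{defn}

\begin{defn}
{\bf (Delivery Phase)} In a code of rate $R$, all users receive a function $X_\Fm$ of the files and of $\Fm$, of at most $RB$ bits. User $u$ estimates its $L$ files from $(X_\Fm,Z_u,\Fm)$.
\hfill $\lozenge$
\end{defn}

Let $P_e$ be the maximum, over $\Fm$, $u$ and $\ell$, of the probability that user $u$ decodes $W_{f_{u,\ell}}$ incorrectly. A rate is achievable if there are codes of that rate with $B\to\infty$ and $P_e\to0$. The infimum of the achievable rates is $R^*(M,L)$. We usually omit the arguments $(M,L)$.

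\section{Achievable Scheme}

We recall the scheme of \cite{jtlc}, starting with a cache size $\tau m/n$, where $\tau\in\{0,\ldots,n\}$. As in \cite{mn}, file $f$ is cut into $\binom n\tau$ equal packets $(f,\Tc)$, one for each set $\Tc$ of $\tau$ users. The users in $\Tc$ store the packet $(f,\Tc)$.

Given $\Fm$, the directed conflict graph $\Hc^d$ is built as follows.
\begin{itemize}
\item Its vertex set $\Vc$ consists of the triples $v=(u,\ell,\Tc)$ with $1\le\ell\le L$, $|\Tc|=\tau$ and $u\notin\Tc$. Such a vertex records that user $\mu(v)=u$ needs the packet $\rho(v)=(f_{u,\ell},\Tc)$.
\item An edge goes from $v$ to $w$ when $\rho(w)\ne\rho(v)$ and user $\mu(v)$ does not store $\rho(w)$.
\end{itemize}

\begin{defn}
{\bf (Directed Local Chromatic Number)} A coloring of $\Vc$ is proper if the two ends of each edge have different colors. The number $\chi_l(\Hc^d)$ is the least $\nu$ for which some proper coloring uses at most $\nu$ colors on each set formed by a vertex and its out-neighbors. It is $0$ if $\Vc$ is empty.
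\hfill $\lozenge$
\end{defn}

Put
\[
R_\tau=\max_{\Fm}\ \chi_l(\Hc^d)\Big/\binom n\tau .
\]
For general $M$, let $t=nM/m$ and $\theta=t-\lfloor t\rfloor$. The rate of the scheme is
\begin{equation}\label{eq:rlc}
\RLC(M,L)=(1-\theta)R_{\lfloor t\rfloor}+\theta R_{\lceil t\rceil}.
\end{equation}
One may instead take the lower convex envelope of the points $(\tau m/n,R_\tau)$. That rate is also achievable and is no larger, so all our results hold for it too.

The next theorem is due to \cite{sdl,jtlc}. The multipliers $\alpha_w$ in the proof keep the copies of a packet requested by several users from cancelling.

\begin{theorem}\label{thm:ach}
The optimal rate satisfies $R^*\le\RLC$.
\hfill $\square$
\end{theorem}

\begin{IEEEproof}
Fix $\tau$, $\Fm$ and a proper coloring $c$ attaining $\nu=\chi_l(\Hc^d)$. For large $B$, the content of a packet $p$ is an element $\omega_p$ of a field $\FF_\kappa$ with $\kappa>|\Vc|$. Identify the colors with distinct nonzero elements of this field. The server sends the $\nu$ symbols
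\[
\sum_{w\in\Vc}\alpha_w\,c(w)^i\,\omega_{\rho(w)},\qquad 0\le i<\nu .
\]
For a vertex $v$, let $P_v(z)=\prod_\gamma(z-\gamma)$, where $\gamma$ runs over the distinct colors of the out-neighbors of $v$. Then $P_v(c(v))\ne0$ and $\deg P_v<\nu$, so user $\mu(v)$ can compute $\sum_w\alpha_wP_v(c(w))\,\omega_{\rho(w)}$. The out-neighbors of $v$ contribute zero. After subtracting its stored packets, the user holds $\beta_v\,\omega_{\rho(v)}$, where
\[
\beta_v=\sum_{w:\,\rho(w)=\rho(v)}\alpha_wP_v(c(w)).
\]
Each $\beta_v$ is a nonzero linear form in the multipliers, so it vanishes for a fraction $1/\kappa$ of their choices. Since $\kappa>|\Vc|$, some choice makes every $\beta_v$ nonzero, and then all users decode. Thus $R_\tau$ is achievable with cache size $\tau m/n$.

For general $M$, use $\tau=\lceil t\rceil$ on a fraction $\theta$ of each file and $\tau=\lfloor t\rfloor$ on the rest. Rounding the packet sizes down leaves $O(1)$ bits, which are sent uncoded.
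\end{IEEEproof}

\section{Performance Analysis}

Define
\begin{equation}\label{eq:a}
a=\min\left\{n,\ \frac mL,\ \frac mM\right\},
\end{equation}
with $m/0=\infty$. Note that $a\ge1$. We need only the following relaxed form of the upper bound in \cite[Theorem 4]{jtlc}.

\begin{theorem}\label{thm:ub}
The rate of the scheme satisfies
\[
\RLC\le La\left(1-\frac Mm\right).
\]
\hfill $\square$
\end{theorem}

\begin{IEEEproof}
We exhibit two proper colorings of $\Hc^d$.

First, color $v$ by its packet $\rho(v)$. This is proper by the definition of the edges. The colors of $v$ and of its out-neighbors are packets that $\mu(v)$ does not store, and there are $m\binom{n-1}\tau$ such packets.

Second, color $(u,\ell,\Tc)$ by $(\ell,\Tc\cup\{u\})$, which amounts to $L$ uses of the delivery in \cite{mn}. If distinct vertices $(u,\ell,\Tc)$ and $(u',\ell,\Tc')$ share a color, then $u\in\Tc'$ and $u'\in\Tc$, so no edge joins them. At most $L\binom n{\tau+1}$ colors are used.

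Dividing the two counts by $\binom n\tau$ gives
\[
R_\tau\le\left(1-\frac\tau n\right)\min\left\{m,\ \frac{Ln}{\tau+1}\right\}.
\]
For $\tau\in\{\lfloor t\rfloor,\lceil t\rceil\}$ we have $\tau+1\ge\max\{1,t\}$, that is, $n/(\tau+1)\le\min\{n,m/M\}$. Hence $R_\tau\le La(1-\tau/n)$ for both values of $\tau$. Averaging as in \eqref{eq:rlc} replaces $\tau/n$ by $t/n=M/m$.
\end{IEEEproof}

\section{Converse and Optimality}

Call an integer $s$ \emph{admissible} if $1\le s\le\min\{n,m/L\}$. In particular, every integer in $[1,a]$ is admissible. The lower bound of \cite{jtlc} is
\begin{equation}\label{eq:lb}
\Rlb=\max\left\{\max_{s}\left(Ls-\frac{sM}{\lfloor \frac{m}{Ls}\rfloor}\right),\ \frac{m-M}{\lceil \frac mL\rceil}\right\},
\end{equation}
where $s$ runs over the admissible integers. (The first denominator is written there as $\lfloor\lfloor m/L\rfloor/s\rfloor$, which is the same integer.)

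We derive it from a cut-set bound without rounding. As in \cite{wlg}, the users on one side of the cut are merged into a single user with many requests. The use of the chain rule is the standard one from proofs of the inequalities of Han and Shearer.

\begin{theorem}\label{thm:conv}
For every admissible $s$,
\begin{equation}\label{eq:cut}
R^*\ge Ls\left(1-\frac{sM}m\right).
\end{equation}
Consequently, $R^*\ge\Rlb$.
\hfill $\square$
\end{theorem}

\begin{IEEEproof}
Take a code of rate $R$. Put $Z=(Z_1,\ldots,Z_s)$ and $h_f=H(W_f\mid Z,W_1,\ldots,W_{f-1})$. Then
\[
\sum_{f=1}^m h_f=H(W_1,\ldots,W_m\mid Z)\ge(m-sM)B.
\]
Let $\Dc$ index the $Ls$ largest of the numbers $h_f$, and let $W_\Dc=(W_f)_{f\in\Dc}$. Choose $\Fm$ so that users $1,\ldots,s$ together request exactly these files. Then
\begin{align*}
\frac{Ls}m(m-sM)B&\le\sum_{f\in\Dc}h_f\le H(W_\Dc\mid Z)\\
&\le H(X_\Fm)+H(W_\Dc\mid X_\Fm,Z)\\
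&\le RB+Ls(1+P_eB).
\end{align*}
The second step holds by the chain rule for $W_\Dc$, since conditioning does not increase entropy. The last step is Fano's inequality, applied to each file in $\Dc$. Dividing by $B$ and letting $B\to\infty$ and $P_e\to0$ proves \eqref{eq:cut}.

Removing the floor and the ceiling in \eqref{eq:lb} does not decrease any term. The terms then become the right side of \eqref{eq:cut}, the last one with $s=1$. Hence $R^*\ge\Rlb$.
\end{IEEEproof}

We now prove the main theorem of \cite{jtlc}, with a smaller constant. Of the preceding results, the proof uses only Theorem~\ref{thm:ub}.

\begin{theorem}\label{thm:gap}
For all $n\ge1$, $1\le L\le m$ and $0\le M\le m$,
\[
\RLC(M,L)\le10\,\Rlb(M,L).
\]
In particular, $\RLC/\Rlb\le10<18$ for $M<m$. (At $M=m$ both rates are zero.)
\hfill $\square$
\end{theorem}

\begin{IEEEproof}
Write $a=3s+b$, with $s\ge0$ an integer and $0\le b<3$. By Theorem \ref{thm:ub},
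\begin{equation}\label{eq:split}
\RLC\le 3Ls+\frac{bL}m(m-M).
\end{equation}

We claim that $Ls\le2\Rlb$. As $\Rlb\ge0$, we may assume $s\ge1$, so that $s$ is admissible. From $3s\le a$ we get $Ls\le m/3$ and $sM\le m/3$, and hence $Ls+2sM\le m$. Therefore
\[
\left\lfloor\frac m{Ls}\right\rfloor>\frac{m-Ls}{Ls}\ge\frac{2M}L,
\]
and the first term of \eqref{eq:lb} gives $\Rlb\ge Ls-Ls/2$, as claimed.

Next, $b<3$ and $b\le a\le m/L$ imply
\[
b\left\lceil\frac mL\right\rceil\le\frac{bm}L+b\le\frac{4m}L .
\]
So the second term of \eqref{eq:lb} gives
\[
\frac{bL}m(m-M)\le4\,\frac{m-M}{\lceil m/L\rceil}\le4\Rlb .
\]
Substituting in \eqref{eq:split}, we obtain $\RLC\le6\Rlb+4\Rlb$.
\end{IEEEproof}

Using \eqref{eq:cut} in place of its rounded form gives the constant of \cite{gr}.

\begin{theorem}\label{thm:four}
For all $n\ge1$, $1\le L\le m$ and $0\le M\le m$,
\[
\RLC(M,L)\le4\,R^*(M,L).
\]
\hfill $\square$
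\end{theorem}

\begin{IEEEproof}
Let $s=\lfloor(a+1)/2\rfloor$. Then $|a-2s|\le1$, and $a\ge1$ gives $1\le s\le a$, so $s$ is admissible. The affine function $g(x)=4s(1-sx)-a(1-x)$ satisfies
\[
g(0)=4s-a\ge0,\qquad g\!\left(\frac1a\right)=1-\frac{(a-2s)^2}a\ge0 .
\]
Since $0\le M/m\le1/a$, it follows that $g(M/m)\ge0$. By Theorems \ref{thm:ub} and \ref{thm:conv},
\[
\RLC\le La\left(1-\frac Mm\right)\le4Ls\left(1-\frac{sM}m\right)\le4R^* .
\]
\end{IEEEproof}

\section{Discussions}

The analyses in \cite{mn,st} treat small, intermediate and large caches separately. Small and intermediate caches differ in which entry attains the minimum in \eqref{eq:a}. Our proofs never ask this, because they use only that $a$ is at most each entry. Large caches are delicate because a cut size proportional to $a$ may round down to zero. In \eqref{eq:split}, whatever is lost in rounding stays in the remainder $b$, together with the factor $1-M/m$, and the single-user cut covers it for every $M$.

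Theorem \ref{thm:four} shows that the factor $4$ needs only one group of caches and one transmission. The converses of \cite{st,gr,yma,lu} remain useful, since they give better bounds for particular parameters. Theorems \ref{thm:ub} and \ref{thm:conv} alone cannot give a constant below $4$. Indeed, when $a=m/M$ the upper bound is $L(a-1)$, the right side of \eqref{eq:cut} is at most $La/4$, and $a$ can be arbitrarily large. We do not claim that the constant $10$ is the best possible: the simulations in \cite{jtlc} generally found a ratio below $5$.

Finally, the upper bound uses only the two explicit colorings in the proof of Theorem \ref{thm:ub}. Both guarantees therefore hold for a server that takes the better of the two and never computes $\chi_l(\Hc^d)$. This agrees with the observation in \cite{st} that order-optimality does not require an optimal coloring.

\end{document}
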